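# Sharp error estimates for spectral convergence of the graph Laplacian without a reach assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a closed $m$-dimensional Riemannian manifold and ask how the eigenvalues of the graph Laplacian of an i.i.d. sample depend on the isometric embedding through which the sample is observed. The embedding may be creased or wrinkled at all scales. For bi-Lipschitz embeddings we show that, up to intrinsic error terms, each eigenvalue is overestimated by an amount comparable to a weighted mean of the discrepancy between chords and arcs. For $C^1$ embeddings we obtain the exact leading term. Consequently, with bandwidth $n^{-1/(m+2s)}$, the eigenvalues converge at rate $n^{-2s/(m+2s)}$ if and only if the embedding lies in the Besov space $B^{1+s}_{2,\infty}$ (for $0<s<1$) or in $H^2$ (for $s=1$). For arbitrary isometric embeddings we prove convergence when the maximal volume ratio is in $L^1$, and we show that weak $L^1$ is not enough.

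### Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M$, $d(x,y)$ | the manifold and its geodesic distance |
| $\mu$, $p$, $\mu_n$ | data distribution, its density, empirical measure |
| $\iota$ | length preserving map from $\mathcal M$ to $\mathbb R^d$ |
| $\eta$, $h$ | kernel and bandwidth |
| $W$, $W_0$, $Z$ | ambient weights, geodesic weights, and their difference |
| $a$, $\Omega$ | chord–arc defect and its integral, see (1.1) |
| $B_h$, $\beta_k(h)$ | defect form and its eigenvalues, see (1.2) |
| $\delta$ | intrinsic error, see (1.3) |

## 1 Introduction

A neighborhood graph on a sample from a manifold $\mathcal M\subset\mathbb R^d$ is built from Euclidean distances, whereas the Laplace–Beltrami operator that it approximates depends only on the intrinsic geometry. Error estimates usually bridge this difference by assuming that $\mathcal M$ has positive reach. A single crease destroys that assumption without changing the operator. So do the $C^1$ isometric embeddings of Nash [15] and Kuiper [13].

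García Trillos, Gerlach, Hein and Slepčev [9] observed that the reach $R$ enters their eigenvalue estimates on one side only. Their upper bound contains a term $h^2/R^2$, where $h$ is the bandwidth, and their lower bound does not. This leads to the question studied here. *If the Riemannian manifold and the density are fixed and only the embedding varies, which property of the embedding determines the spectral error?*

Spectral convergence on smooth submanifolds goes back to [3]. Burago, Ivanov and Kurylev [5] proved error estimates for graphs built from geodesic distances, and [9] obtained the rate $n^{-1/(2m)}$, up to logarithms, for ambient distances. For more regular densities the exponent was improved to $1/(m+4)$ in [6] and to $2/(m+4)$ in [10], and the bias was shown to be $O(h^2)$ in [14]. Divol [8] compares empirical and population operators at a fixed bandwidth on metric measure spaces.

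The work closest to ours is that of Aino [1], who allows zero reach. He assumes a bi-Lipschitz condition and an averaged bound on the difference between geodesic and Euclidean distances, which corresponds to $\Omega(h)=O(h)$ in the notation below. He obtains the rate $(\log n/n)^{1/(m+2)}$.

These results give sufficient conditions on the embedding. We bound its contribution from above and from below, eigenvalue by eigenvalue, and so obtain conditions that are also necessary. For a smooth intrinsic metric, our estimate improves the exponent in Aino's regime from $1/(m+2)$ to $1/(m+1)$. We also remove the bi-Lipschitz condition from the question of convergence.

### 1.1 Graph construction

Throughout, $\mathcal M$ is a smooth, closed, connected Riemannian manifold of dimension $m\ge2$. The probability measure $\mu$ has a positive Lipschitz density $p$, and $X=\{x_1,\dots,x_n\}$ is an i.i.d. sample from $\mu$.

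A continuous map $\iota:\mathcal M\to\mathbb R^d$ is *isometric* if it preserves the length, finite or not, of every continuous curve. Such a map is 1-Lipschitz. It is an *embedding* if it is injective. It is *$L$-chord–arc*, where $L\ge2$, if
$$d(x,y)\le L|\iota(x)-\iota(y)|\qquad\text{for all }x,y\in\mathcal M .$$
By compactness, every $C^1$ isometric embedding is chord–arc.

The kernel is $\eta(t)=\nu(\{r:r\ge t\})$, where $\nu$ is a finite measure on $(0,1]$, and we assume $\eta(1/2)>0$. This includes $\mathbf 1_{[0,1]}$ and all kernels considered in [9]. Let $\sigma_\eta=\int_{\mathbb R^m}y_1^2\,\eta(|y|)\,dy$ and
$$W(x,y)=\eta\Big(\frac{|\iota(x)-\iota(y)|}{h}\Big),\qquad W_0(x,y)=\eta\Big(\frac{d(x,y)}h\Big),\qquad Z=W-W_0\ge0 .$$
The observed graph $\Gamma$ has weights $W$. It consists of the geodesic graph, with weights $W_0$, and the *shortcuts* $Z$ created by the embedding.

### 1.2 Dirichlet forms and Laplacians

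For a symmetric kernel $K\geq 0$ let
$$E[K](f,g)=\frac1{\sigma_\eta h^{m+2}}\iint K(x,y)\big(f(x)-f(y)\big)\big(g(x)-g(y)\big)\,d\mu(x)\,d\mu(y),$$
and let $b[K]$ be the same form with $\mu_n$ in place of $\mu$. A single argument denotes the associated quadratic form. We put $b=b[W]$, $b_0=b[W_0]$ and $E_0=E[W_0]$.

The inner products of $L^2(\mu)$ and $L^2(\mu_n)$ are $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. We also use $\|u\|_{1,n}^2=b_0(u)+\|u\|_n^2$.

The unnormalized graph Laplacian is the operator of $b$ on $L^2(\mu_n)$. Its eigenvalues are $\lambda_1(\Gamma)\le\lambda_2(\Gamma)\le\cdots$. Its continuum counterpart $\Delta f=-p^{-1}\operatorname{div}(p^2\nabla f)$ is the operator on $L^2(\mu)$ of
$$D(f,g)=\int_{\mathcal M}\nabla f\cdot\nabla g\;p^2\,dVol .$$
It has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $f_1,f_2,\dots$. For $2\le q<\infty$ the map $1+\Delta:W^{2,q}\to L^q$ is an isomorphism [11, Ch. 9]. Hence $f_k\in C^1\cap H^2$.

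Let $\mathcal E_k=\operatorname{span}\{f_{k_-},\dots,f_{k_+}\}$ be the eigenspace of $\lambda_k$. For a quadratic form $e$, we write $[e]_k$ for the $(k-k_-+1)$-th smallest eigenvalue of its restriction to $(\mathcal E_k,\|\cdot\|)$. If $\lambda_k$ is simple, then $[e]_k=e(f_k)$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\mathcal M,p,\eta$ and $k$. In particular they do not depend on $\iota$. Subscripts indicate further dependence.

### 1.3 Main results

#### 1.3.1 Two-sided estimates for eigenvalues

Let $S\mathcal M$ be the unit tangent bundle. For $\xi=(x,v)\in S\mathcal M$ let $\gamma_\xi$ be the geodesic with initial data $\xi$. Let $d\xi=dv\,dVol(x)$ be the Liouville measure, with $dv$ the surface measure of the unit sphere. The *chord–arc defect* and its integral are
$$a(\xi,t)=1-\frac{|\iota(\gamma_\xi(t))-\iota(x)|^2}{t^2}\in[0,1],\qquad \Omega(t)=\int_{S\mathcal M}a(\xi,t)\,d\xi. \tag{1.1}$$
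We will see that $\Omega(t)\to0$ as $t\to0$ for every isometric map. Define
$$B_h(f)=\frac1{2\sigma_\eta}\int_{(0,1]} r^{m+2}\int_{S\mathcal M}a(\xi,rh)\,df(\xi)^2\,p(x)^2\,d\xi\,d\nu(r),\qquad \beta_k(h)=[B_h]_k. \tag{1.2}$$

**Assumption 1.** We have $\tau\in(0,1)$, $nh^m\ge C\log n$, and
$$\delta:=\frac1\tau\Big(h^2+\frac1{nh^m}\Big)\le c. \tag{1.3}$$

**Theorem 1.** *Let $k\ge2$. Under Assumption 1, each of the following statements holds with probability at least $1-C\tau$.*

1. *(Lower bound) If $\iota$ is any isometric map, then*
$$\lambda_k(\Gamma)-\lambda_k\ge c\,\beta_k(h)-C\delta .$$
2. *(Upper bound) If $\iota$ is isometric and $L$-chord–arc, and $\Omega(h)\le c$, then*
$$\lambda_k(\Gamma)-\lambda_k\le C\beta_k(h)+C\delta .$$
3. *(Leading term) If $\iota$ is a $C^1$ isometric embedding and $\theta\in(0,1)$, then*
$$|\lambda_k(\Gamma)-\lambda_k-\beta_k(h)|\le\theta\,\beta_k(h)+C\delta .$$

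*All constants, including those of Assumption 1, may depend on $L$ in part 2, and on $\iota$ and $\theta$ in part 3.*

#### 1.3.2 Rates of convergence and regularity of the embedding

Fix a finite atlas and a subordinate smooth partition of unity $\{\varphi_j\}$. Translate $\iota$ so that its image contains the origin, and regard $\iota_j=\varphi_j\iota$ as a function on $\mathbb R^m$. Let
$$\omega(t)^2=\sum_j\sup_{|z|\le t}\|\nabla\iota_j(\cdot+z)-\nabla\iota_j\|^2_{L^2(\mathbb R^m)} .$$
The condition $\omega(t)=O(t^s)$ means that $\iota\in B^{1+s}_{2,\infty}$ if $0<s<1$, and that $\iota\in H^2$ if $s=1$.

**Theorem 2.** *There is $k_0$, depending only on $\mathcal M$ and $p$, such that for every isometric map and every $h\le c$,*
$$\sum_{k=2}^{k_0}\beta_k(h)\asymp\Omega(h)\asymp\omega(h)^2+h^2 .$$
*Moreover, $\beta_k(h)\le C\,\Omega(h)$ for every $k$.*

**Corollary 1.** *Let $0<s\le1$ and $h=n^{-1/(m+2s)}$. For a chord–arc isometric embedding the following are equivalent:*

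- *(a) $\lambda_k(\Gamma)-\lambda_k=O_{\mathbb P}\big(n^{-2s/(m+2s)}\big)$ for every $k$;*
- *(b) the same holds for every $k\le k_0$;*
- *(c) $\iota\in B^{1+s}_{2,\infty}$ if $s<1$, and $\iota\in H^2$ if $s=1$.*

*The implication from (b) to (c) holds for every isometric map. If $m=2$ and $s=1$, the equivalence holds for every isometric embedding.*

**Remark 1.** The reach controls the second fundamental form in $L^\infty$. By Corollary 1, the relevant norm for an error of order $h^2$ is its $L^2$ norm. For surfaces, the rate $n^{-1/2}$ at $h=n^{-1/4}$ holds exactly when the bending energy $\int|\nabla^2\iota|^2$ is finite.

All of these rates occur on every manifold, and so do arbitrarily slow ones. Call a sequence $h=h_n$ *admissible* if $h\to0$ and $nh^m/\log n\to\infty$.

**Theorem 3.**

1. *For each $s\in(0,1)$ there is a $C^{1,s}$ isometric embedding of $\mathcal M$ with the following property. If $k\ge2$, $h\to0$ and $nh^{m+2s}\to\infty$, then with probability tending to one*
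$$c_sh^{2s}\le\lambda_k(\Gamma)-\lambda_k\le C_sh^{2s}.$$
2. *For each positive sequence $r_n\to0$ there is a $C^1$ isometric embedding of $\mathcal M$ such that $(\lambda_k(\Gamma)-\lambda_k)/r_n\to\infty$ in probability, for all $k\ge2$ and all admissible bandwidths.*

#### 1.3.3 Convergence without a chord–arc condition

Define the maximal volume ratio
$$\Theta(x)=\sup_{r>0}\;r^{-m}\,Vol\{y\in\mathcal M:|\iota(y)-\iota(x)|\le r\}.$$

**Theorem 4.** *Let $h$ be admissible.*

1. *If $\iota$ is an isometric embedding with $\Theta\in L^1(\mathcal M)$, then $\lambda_k(\Gamma)\to\lambda_k$ in probability for every $k$.*
2. *Let $\mathcal M=(\mathbb R/\mathbb Z)^m$ and $p\equiv1$. There is an isometric embedding, smooth outside one hypersurface and with $\Theta$ in weak $L^1$, for which $\lambda_4(\Gamma)\ge\lambda_4+c$ with probability tending to one.*

**Remark 2.** We treat only eigenvalues of the unnormalized Laplacian. For normalized Laplacians, shortcuts change the vertex weights as well as the energy, and our lower bound does not apply. The estimates are sharp in their dependence on the embedding. We make no optimality claim for $\delta$ or for the probability bounds.

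### 1.4 Outline of the approach and discussion

The defect $a(\xi,t)$ is the variance of the unit tangent of $\iota\circ\gamma_\xi$ on $[0,t]$. This identity is familiar from knot energies [4], and a related quadratic estimate underlies the rigidity theory of $C^{1,s}$ isometric embeddings [7]. Following [5, 9] we integrate along the geodesic flow. The spectral theorem for that flow then compares the defects at different scales. As a result, the energy of the shortcuts on an eigenfunction $f$ is comparable to $B_h(f)$.

This yields the upper bound. For the lower bound, we must rule out that an eigenvector adjusts locally and avoids the cost of the shortcuts. Such an adjustment costs energy in the geodesic graph, so a fixed fraction of the original cost always remains. The same mechanism appears in size estimates for inclusions in conductors [12].

To see this fraction we need the geodesic graph to be accurate to order $\delta$. As in [10], we measure the residual of an eigenfunction in the dual energy norm. We then use the classical principle that eigenvalue errors are quadratic in that residual [2].

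### 1.5 Outline

Section 2 studies the defect and proves Theorem 2. Section 3 contains the deterministic energy estimates. Theorem 1 and Corollary 1 are proved in Section 4, Theorem 3 in Section 5, and Theorem 4 in Section 6. A variance bound is given in Appendix A.

### 1.6 Some facts from differential geometry

If $H(x,y)$ is supported where $d(x,y)\le r$, with $r$ less than the injectivity radius, then
$$\iint H\,dVol\,dVol=\int_{S\mathcal M}\int_0^rH(x,\gamma_\xi(t))\,J(\xi,t)\,t^{m-1}\,dt\,d\xi,\qquad |J-1|\le Ct^2. \tag{1.4}$$
The geodesic flow $\Phi_t$ preserves $d\xi$. Thus $U_tG=G\circ\Phi_t$ is a strongly continuous unitary group on $L^2(S\mathcal M)$, whose norm we denote by $\|\cdot\|_S$. Functions on $\mathcal M$ are lifted to $S\mathcal M$ through the base point.

Let $M_t=\frac1t\int_0^tU_s\,ds$. Differentiation along geodesics gives
$$f(\gamma_\xi(t))-f(x)=t\,M_tdf(\xi),\qquad \|U_tdf-df\|_S+\|M_tdf-df\|_S\le Ct\|f\|_{H^2}. \tag{1.5}$$
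By density, these hold for $f\in H^1$ and $f\in H^2$ respectively. The definition of $\sigma_\eta$ gives
$$\int_0^h\eta(t/h)\,t^{m+1}dt\int_{S\mathcal M}df\,dg\,p^2\,d\xi=\sigma_\eta h^{m+2}D(f,g). \tag{1.6}$$
As in [5, 9], these formulas and Jensen's inequality imply, for $Lh\le c$,
$$E_0(f)\le(1+Ch)D(f),\qquad E[\mathbf 1_{\{d\le Lh\}}](f)\le C_LD(f). \tag{1.7}$$

## 2 The chord–arc defect

Let $\iota$ be isometric. By Rademacher's theorem, $F(\xi)=d\iota(\xi)\in\mathbb R^d$ is defined almost everywhere. By Fubini's theorem and the invariance of $d\xi$, we have $(\iota\circ\gamma_\xi)'(t)=U_tF(\xi)$ for almost all $(\xi,t)$. Since $\iota\circ\gamma_\xi$ has unit speed, $|F|=1$ almost everywhere. Therefore
$$a(\cdot,t)=1-|M_tF|^2=\frac1{2t^2}\int_0^t\!\!\int_0^t|U_sF-U_{s'}F|^2\,ds\,ds'. \tag{2.1}$$

**Lemma 1.**

1. *We have $\Omega(t)\asymp\|M_tF-F\|_S^2$ and $\Omega(t)\le C\max\{1,(t/t')^2\}\,\Omega(t')$ for all $t,t'>0$. Moreover, $\Omega(t)\to0$ as $t\to0$, and $\Omega(t)\ge ct^2$ for $t\le1$.*
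2. *For $f\in H^2$, $L\ge1$ and $t>0$,*
$$\int a(\xi,Lt)\,df^2\,d\xi\le CL^2\Big(\int a(\xi,t)\,df^2\,d\xi+t^2\|f\|_{H^2}^2\Big).$$

*Proof.* For $G\in L^2(S\mathcal M;\mathbb R^d)$ let
$$V_t(G)=\frac1{2t^2}\int_0^t\!\!\int_0^t\|U_sG-U_{s'}G\|_S^2\,ds\,ds'=\|G\|_S^2-\|M_tG\|_S^2 .$$
Let $\pi_G$ be the spectral measure of $G$ for the group $U_t$. The operator $M_t$ has multiplier $\phi(t\zeta)$, where $\phi(z)=(e^{iz}-1)/(iz)$. Both $1-|\phi(z)|^2$ and $|1-\phi(z)|^2$ are comparable to $\min\{1,z^2\}$ on $\mathbb R$. Hence
$$V_t(G)\asymp\|M_tG-G\|_S^2\asymp\int\min\{1,t^2\zeta^2\}\,d\pi_G(\zeta). \tag{2.2}$$
Since $\Omega(t)=V_t(F)$, the first three claims in part 1 follow. The fourth follows from the second, because $a(\xi,2\operatorname{diam}\mathcal M)\ge3/4$.

For part 2 take $G=df\,F$. For $0\le s\le t$,
$$\|U_sG-df\,U_sF\|_S=\|U_sdf-df\|_S\le Ct\|f\|_{H^2}.$$
By (2.1) and the triangle inequality, $V_t(G)^{1/2}$ and $(\int a(\xi,t)\,df^2\,d\xi)^{1/2}$ differ by at most $Ct\|f\|_{H^2}$. Apply this at $t$ and at $Lt$, and use $V_{Lt}(G)\le CL^2V_t(G)$, which follows from (2.2). ∎

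### 2.1 Proof of Theorem 2

Lemma 1 and $\nu([1/2,1])>0$ give $\int r^{m+2}\Omega(rh)\,d\nu(r)\asymp\Omega(h)$. In particular,
$$B_h(f)\le C\|\nabla f\|_\infty^2\,\Omega(h), \tag{2.3}$$
which proves $\beta_k(h)\le C\Omega(h)$.

Next, the span of the eigenfunctions is dense in $L^q$ for $2\le q<\infty$. Indeed, for bounded $g$ the functions $e^{-t\Delta}g$ are uniformly bounded and converge to $g$ in $L^2$ as $t\to0$, hence in $L^q$. Their eigenfunction expansions converge uniformly, because $e^{-t\Delta}:L^2\to L^\infty$ is bounded. Applying $(1+\Delta)^{-1}$, we find that the span is dense in $W^{2,q}$, and therefore in $C^1$.

Thus for every $\xi$ some $df_k(\xi)$ is nonzero. By compactness there is $k_0$, with $\lambda_{k_0}<\lambda_{k_0+1}$, such that $\sum_{k\le k_0}df_k^2\asymp1$ on $S\mathcal M$. Taking traces on each eigenspace gives
$$\sum_{k=2}^{k_0}\beta_k(h)=\sum_{k=2}^{k_0}B_h(f_k)\asymp\Omega(h).$$

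To compare $\Omega$ with $\omega$, let
$$\mathcal R(x,y)=\iota(y)-\iota(x)-d\iota_x(\exp_x^{-1}y),\qquad T(t)=t^{-m-2}\iint_{d(x,y)\le t}|\mathcal R|^2\,dVol\,dVol .$$
We have $\mathcal R(x,\gamma_\xi(s))=s(M_sF-F)(\xi)$. So (1.4) and Lemma 1 give
$$T(t)\asymp t^{-m-2}\int_0^ts^{m+1}\Omega(s)\,ds\asymp\Omega(t).$$
In a chart, $\exp_x^{-1}y=y-x+O(|y-x|^2)$. Since $\iota$ is 1-Lipschitz and bounded by $\operatorname{diam}\mathcal M$, the product rule yields
$$\mathcal R_j(x,y):=\iota_j(y)-\iota_j(x)-\nabla\iota_j(x)(y-x)=\varphi_j(x)\mathcal R(x,y)+O(|y-x|^2).$$
Let $T'(t)=\sum_jt^{-m-2}\iint_{|x-y|\le t}|\mathcal R_j|^2\,dx\,dy$. As $\sum_j\varphi_j^2\asymp1$, we obtain
$$T'(t)\le C\big(T(Ct)+t^2\big),\qquad T(t)\le C\big(T'(Ct)+t^2\big).$$

The mean of $t^{-2}|e^{iz\cdot\zeta}-1-iz\cdot\zeta|^2$ over $|z|\le t$ is comparable to $|\zeta|^2\min\{1,t^2|\zeta|^2\}$. So are both the mean and the supremum of $|\zeta|^2|e^{iz\cdot\zeta}-1|^2$. By Plancherel's theorem,
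$$T'(t)\asymp\sum_j\int|\zeta|^2\min\{1,t^2|\zeta|^2\}\,|\hat\iota_j(\zeta)|^2\,d\zeta\asymp\omega(t)^2 .$$
In particular $T'(Ct)\le C'T'(t)$. Hence $\Omega(t)+t^2\asymp\omega(t)^2+t^2$, and we conclude with $\Omega(t)\ge ct^2$. ∎

## 3 Kernel-based energies

We first estimate the bias of the geodesic kernel. A second order bound holds although $p$ is only Lipschitz. Let
$$\mathcal Lf(x)=\frac2{\sigma_\eta h^{m+2}}\int W_0(x,y)\big(f(x)-f(y)\big)\,d\mu(y).$$

**Lemma 2.** *For $h\le c$ and $f\in H^2$ we have $\|\mathcal Lf\|\le C\|f\|_{H^2}$ and*
$$|E_0(f,g)-D(f,g)|\le Ch^j\|f\|_{H^2}\|g\|_{H^j},\qquad g\in H^j,\quad j=1,2 .$$

*Proof.* Write $\mathcal Lf$ in polar coordinates. By (1.5), replacing $f(\gamma_\xi(t))-f(x)$ by $t\,df(\xi)$ costs at most $C\|f\|_{H^2}$ in $L^2$. Then replacing $J\,U_tp$ by $p$ costs at most $C\|f\|_{H^1}$. What remains vanishes because $df$ is odd in $v$.

By (1.4)–(1.6), the second claim reduces to showing that, for $t\le h$,
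$$\Big|\int M_tdf\;M_tdg\;p\,U_tp\;d\xi-\int df\,dg\,p^2\,d\xi\Big|\le Ct^j\|f\|_{H^2}\|g\|_{H^j}. \tag{3.1}$$
The covariance
$$M_t(df\,dg)-M_tdf\,M_tdg=\frac1{2t^2}\int_0^t\!\!\int_0^t(U_sdf-U_{s'}df)(U_sdg-U_{s'}dg)\,ds\,ds'$$
is bounded in $L^1$ by the right side of (3.1). We may therefore replace the first integral in (3.1) by
$$\int M_t(df\,dg)\,p\,U_tp\,d\xi=\frac1t\int_0^t\!\!\int df\,dg\;U_{-s}p\;U_{t-s}p\;d\xi\,ds .$$
Since $U_{-s}p\,U_{t-s}p=p^2+O(t)$, the case $j=1$ follows.

For $j=2$ we use
$$U_{-s}p\,U_{t-s}p=p^2+p(U_{-s}p-p)+p(U_{t-s}p-p)+O(t^2)$$
and substitute $s\mapsto t-s$ in the third term. With $\Psi=df\,dg\,p$, it remains to bound
$$\int\Psi\,(U_sp+U_{-s}p-2p)\,d\xi=-\int(U_s\Psi-\Psi)(U_sp-p)\,d\xi .$$
Here $|U_sp-p|\le Cs$, and (1.5) gives $\|U_s\Psi-\Psi\|_{L^1}\le Cs\|f\|_{H^2}\|g\|_{H^2}$. ∎

We turn to the shortcuts. Let $Z_L=Z\,\mathbf 1_{\{d\le Lh\}}$. If $\iota$ is $L$-chord–arc, then $Z_L=Z$.

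**Lemma 3.** *Let $\iota$ be isometric and $f\in H^2$.*

1. *If $h\le c$, then $E[Z_2](f)\ge\frac14B_h(f)-Ch^2\|f\|_{H^2}^2$.*
2. *If $\iota$ is $L$-chord–arc and $Lh\le c$, then $E[Z](f)\le C_L\big(B_h(f)+h^2\|f\|^2_{H^2}\big)$.*
3. *If $\iota$ is a $C^1$ embedding, $\theta\in(0,1)$ and $h\le c_{\iota,\theta}$, then*
$$|E[Z](f)-B_h(f)|\le\theta B_h(f)+C_{\iota,\theta}h^2\|f\|_{H^2}^2,\qquad\sup_x\,h^{-m}\!\int Z(x,y)\,d\mu(y)\le\theta .$$

*Proof.* Fix $\xi$ and put $\ell(t)=|\iota(\gamma_\xi(t))-\iota(x)|$. This function is 1-Lipschitz, so $t-\ell(t)$ is nondecreasing. Also,
$$t-\ell(t)=\frac{t\,a(\xi,t)}{1+\ell(t)/t}\in\Big[\tfrac12t\,a(\xi,t),\ t\,a(\xi,t)\Big]. \tag{3.2}$$
Let $A(\xi,\rho)=\{t\in(\rho,Lh]:\ell(t)\le\rho\}$. By (1.4) and the definition of $\eta$,
$$E[Z_L](f)=\frac1{\sigma_\eta h^{m+2}}\int_{(0,1]}\int_{S\mathcal M}\int_{A(\xi,rh)}(M_tdf)^2\,p\,U_tp\,J\,t^{m+1}\,dt\,d\xi\,d\nu(r).$$
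Let $\tilde E_L(f)$ be this expression with $df$ in place of $M_tdf$. By (1.5),
$$\big|E[Z_L](f)^{1/2}-\tilde E_L(f)^{1/2}\big|\le C_Lh\|f\|_{H^2}. \tag{3.3}$$
Note also that $p\,U_tp\,J=(1+O(Lh))\,p^2$.

For $\rho\le h$, the set $A(\xi,\rho)$ contains $(\rho,2\rho-\ell(\rho)]$, because $\ell$ is 1-Lipschitz. By (3.2), the integral of $t^{m+1}$ over this interval is at least $\frac12\rho^{m+2}a(\xi,\rho)$. Hence
$$\tilde E_L(f)\ge\tilde E_2(f)\ge(1-Ch)B_h(f). \tag{3.4}$$
Together with (3.3), this proves part 1.

If $\iota$ is $L$-chord–arc, every $t\in A(\xi,\rho)$ satisfies $t\le L\rho$. Therefore
$$t-\rho\le t-\ell(t)\le L\rho-\ell(L\rho)\le L\rho\,a(\xi,L\rho).$$
It follows that $\int_{A(\xi,\rho)}t^{m+1}dt\le(L\rho)^{m+2}a(\xi,L\rho)$. Part 2 now follows from Lemma 1(2) and (3.3).

Finally let $\iota$ be a $C^1$ embedding, with chord–arc constant $L$. The unit tangents of $\iota\circ\gamma_\xi$ on $[0,Lh]$ have pairwise inner products at least $1-\epsilon$, where $\epsilon\to0$ as $h\to0$, uniformly in $\xi$. Differentiating $\ell^2$ and using $\ell(t)\le t$ gives $\ell'\ge1-\epsilon$. Hence, by (3.2), $A(\xi,\rho)$ is an interval starting at $\rho$ of length at most
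$$\frac{\rho-\ell(\rho)}{1-\epsilon}\le\frac\rho{1-\epsilon}\min\Big\{\epsilon,\frac{a(\xi,\rho)}{2-\epsilon}\Big\}.$$
The first bound in the minimum gives $h^{-m}\int Z(x,y)\,d\mu(y)\le C\epsilon$. Both together give $\tilde E_L(f)\le(1+C\epsilon+Ch)B_h(f)$. With (3.3) and (3.4), this proves part 3. ∎

## 4 Convergence of eigenvalues

Assumption 1 is in force throughout this section. Since $m\ge2$, it implies $\delta\ge2\tau^{-1}n^{-1/2}$ and $\tau\ge1/n$.

Partition $\mathcal M$ into the Voronoi cells $Q$ of a maximal $h/20$-separated set $\{z_Q\}$. There are at most $Ch^{-m}$ cells, and $\mu(Q)\asymp h^m$. By Chernoff's inequality, with probability at least $1-1/n$,
$$\tfrac12\mu(Q)\le\mu_n(Q)\le2\mu(Q)\qquad\text{for all }Q. \tag{4.1}$$
Normalizing the functions $(h/10-d(\cdot,z_Q))_+$ gives a partition of unity $\{\chi_Q\}$ with $|\nabla\chi_Q|\le C/h$. For $u:X\to\mathbb R$, let $u_Q$ be the mean of $u$ over $X\cap Q$, and set $Iu=\sum_Qu_Q\chi_Q$.

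**Lemma 4.** *Assume (4.1). The following hold for all $u$, with constants independent of $k$.*

1. *$\|u-Iu\|_n^2\le Ch^2b_0(u)$, $\;D(Iu)\le Cb_0(u)$, and $\|Iu\|\le C\|u\|_n$.*
2. *$\int_Yu^2\,d\mu_n\le C\int_Y(Iu)^2\,d\mu+Ch^2b_0(u)$ for every union of cells $Y$.*
3. *$b[Z_L](u)\le C_L\,\kappa\,b_0(u)$, where $\kappa=\max_i\frac1{nh^m}\sum_jZ_L(x_i,x_j)\le C_L$.*

*Proof.* Write $Q\sim Q'$ if $d(z_Q,z_{Q'})\le h/5$. In that case $W_0\ge\eta(1/2)$ on $Q\times Q'$. Keeping only these edges and using (4.1) and Jensen's inequality, we get
$$\sum_Q\int_Q(u-u_Q)^2\,d\mu_n+h^m\sum_{Q\sim Q'}(u_Q-u_{Q'})^2\le Ch^2b_0(u). \tag{4.2}$$
On $Q$ we have $Iu-u_Q=\sum_{Q'\sim Q}(u_{Q'}-u_Q)\chi_{Q'}$, and this sum has a bounded number of terms. Parts 1 and 2 follow from this identity, (4.2), and $h^m\sum_Qu_Q^2\le C\|u\|_n^2$.

Two cells whose centers are within $(L+1)h$ are joined, along a geodesic, by a chain of at most $C_L$ adjacent cells. Each adjacent pair occurs in at most $C_L$ such chains. Thus (4.2) remains true, with a constant $C_L$, when the second sum runs over all these pairs. For $x_i\in Q$ and $x_j\in Q'$,
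$$(u(x_i)-u(x_j))^2\le3(u(x_i)-u_Q)^2+3(u_Q-u_{Q'})^2+3(u_{Q'}-u(x_j))^2 .$$
The total $Z_L$-weight at a vertex is at most $\kappa nh^m$, and the total weight between two cells is at most $C\kappa(nh^m)^2$. Summing gives part 3. The bound $\kappa\le C_L$ follows from (4.1). ∎

Let $\mathcal F_N=\operatorname{span}\{f_1,\dots,f_N\}$. We use the same symbol for a continuous function and its restriction to $X$.

**Lemma 5.** *Fix $N$. With probability at least $1-C_N\tau$, (4.1) holds, and for all $f\in\mathcal F_N$, $j\le N$ and $u:X\to\mathbb R$,*
$$\big|\|f\|_n^2-\|f\|^2\big|+|b_0(f)-D(f)|\le C_N\,\delta\,\|f\|^2, \tag{4.3}$$
$$|b_0(f_j,u)-\lambda_j\langle f_j,u\rangle_n|+|\langle f_j,u\rangle_n-\langle f_j,Iu\rangle|\le C_N\sqrt\delta\,\|u\|_{1,n}. \tag{4.4}$$

*Proof.* Estimate (4.3) follows by applying Chebyshev's inequality to the finitely many matrix entries, using Lemma 7 of Appendix A and the second order bound in Lemma 2.

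Let $\{g_l\}$ be an $H^1$-orthonormal basis of $\operatorname{span}\{\chi_Q\}$. It is deterministic and has at most $Ch^{-m}$ elements. By Lemma 7 and the variance formula for a sample mean,
$$\mathbb E\sum_l\Big(|b_0(f_j,g_l)-E_0(f_j,g_l)|^2+|\langle f_j,g_l\rangle_n-\langle f_j,g_l\rangle|^2\Big)\le\frac{C_N}{nh^m}\le C_N\tau\delta .$$
Let $\mathcal L_n$ be defined like $\mathcal L$, with $\mu_n$ in place of $\mu$. Then $b_0(f,v)=\langle\mathcal L_nf,v\rangle_n$. Given $x_i$, the variable $\mathcal L_nf_j(x_i)$ has mean $\frac{n-1}n\mathcal Lf_j(x_i)$. Its variance is at most $C_N/(nh^{m+2})$, since $f_j$ is Lipschitz. By Lemma 2,
$$\mathbb E\,h^2\|\mathcal L_nf_j\|_n^2\le C_N\tau\delta .$$

By Markov's inequality, both random quantities are at most $\delta$ for all $j\le N$, with probability at least $1-C_N\tau$. On this event, expand $Iu$ in the basis $\{g_l\}$. Lemma 2 and $D(f_j,\cdot)=\lambda_j\langle f_j,\cdot\rangle$ give
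$$|b_0(f_j,Iu)-\lambda_j\langle f_j,Iu\rangle|+|\langle f_j,Iu\rangle_n-\langle f_j,Iu\rangle|\le C_N\sqrt\delta\,\|Iu\|_{H^1}.$$
For the remainder,
$$|b_0(f_j,u-Iu)|+|\langle f_j,u-Iu\rangle_n|\le\big(\sqrt\delta/h+C_N\big)\|u-Iu\|_n .$$
Now (4.4) follows from Lemma 4(1). ∎

The next lemma is deterministic on the event of Lemma 5. We write $\lambda_k(b_0+e)$ for the $k$-th eigenvalue of the form $b_0+e$ on $L^2(\mu_n)$.

**Lemma 6.** *Let $k\ge2$. There is $N\ge k_+$, depending only on $\mathcal M,p,\eta,k$, such that on the event of Lemma 5 the following hold for every quadratic form $e\ge0$ on $L^2(\mu_n)$.*

1. *If $e\le\Lambda b_0$ with $\Lambda>0$, then $\displaystyle\lambda_k(b_0+e)\ge\lambda_k+\frac{[e]_k}{1+C\Lambda}-C\delta$.*
2. *If $e(f)\le\epsilon\|f\|^2$ on $\mathcal F_N$ with $0<\epsilon\le c$, then $\lambda_k(b_0+e)\le\lambda_k+(1+C\epsilon)[e]_k+C\delta$.*

*Proof.* Put $q=b_0-\lambda_k\langle\cdot,\cdot\rangle_n$. By (4.3), restriction to $X$ is injective on $\mathcal F_N$. Let $\mathcal F_N^\perp$ be the orthogonal complement of $\mathcal F_N$ in $L^2(\mu_n)$.

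For $w\in\mathcal F_N^\perp$, Lemma 4 and (4.4) give
$$\|w\|_n^2\le C\sum_{j\le N}\langle f_j,Iw\rangle^2+\frac{C\,D(Iw)}{\lambda_{N+1}}+Ch^2b_0(w)\le\Big(C_N\delta+\frac{C_*}{\lambda_{N+1}}\Big)\|w\|_{1,n}^2 ,$$
where $C_*$ does not depend on $N$. Fix $N\ge k_+$ with $\lambda_{N+1}\ge4C_*(1+\lambda_k)$. For small $\delta$ we obtain $q(w)\ge\frac12\|w\|_{1,n}^2$.

For $f'\in\operatorname{span}\{f_{k_++1},\dots,f_N\}$, (4.3) gives $q(f')\ge c\|f'\|^2$. Moreover, (4.4) gives $|q(f',w)|\le C\sqrt\delta\,\|f'\|\|w\|_{1,n}$. Let $\mathcal V$ be the space of all sums $f'+w$. Then there is $c_1>0$ such that
$$q(v)\ge3c_1\|v\|_{1,n}^2\qquad\text{for all }v\in\mathcal V. \tag{4.5}$$

*Part 1.* Choose a subspace $\mathcal E^+\subset\mathcal E_k$ of dimension $k_+-k+1$ on which $e(f)\ge[e]_k\|f\|^2$. Then $\mathcal E^+\oplus\mathcal V$ has codimension $k-1$. For $u=f+v$ in this space, (4.3)–(4.5) give
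$$q(u)\ge-C\delta\|f\|^2-C\sqrt\delta\,\|f\|\|v\|_{1,n}+3c_1\|v\|_{1,n}^2\ge-C\delta\|f\|^2+2c_1\|v\|_{1,n}^2 .$$
Every nonnegative quadratic form satisfies $e(f+v)+t\,e(v)\ge\frac t{1+t}e(f)$ for $t>0$. Taking $t=c_1/\Lambda$ yields
$$q(u)+e(u)\ge\Big(\frac{[e]_k}{1+\Lambda/c_1}-C\delta\Big)\|f\|^2+c_1\|v\|_n^2 .$$
Since $[e]_k\le C\Lambda$, we can fix $C'\ge1/c_1$ such that $s_0=[e]_k/(1+C'\Lambda)$ is at most $c_1$. By (4.3), $\|f\|^2+\|v\|_n^2=(1+O(\delta))\|u\|_n^2$. Hence $q(u)+e(u)\ge(s_0-C\delta)\|u\|_n^2$, and the max–min principle proves part 1.

*Part 2.* Choose $\mathcal E^-\subset\mathcal E_k$ of dimension $k-k_-+1$ on which $e(f)\le[e]_k\|f\|^2$. Let $u=f+g$ with $f\in\mathcal E^-$ and $g\in\mathcal F_{k_--1}$. These functions form a space of dimension $k$. With $c_2=\lambda_k-\lambda_{k_--1}>0$ and any $t>0$,
$$q(u)\le-c_2\|g\|^2+C\delta\|u\|^2,\qquad e(u)\le(1+t)[e]_k\|f\|^2+(1+t^{-1})\,\epsilon\,\|g\|^2 .$$
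For $t=\epsilon/(c_2-\epsilon)$ the terms in $\|g\|^2$ cancel. The min–max principle and (4.3) prove part 2. ∎

*Proof of Theorem 1.* Take $N$ from Lemma 6. Put $e=b[Z_L]$, where $L=2$ in part 1 and $L$ is the chord–arc constant otherwise. By Lemma 7 and Chebyshev's inequality, with probability at least $1-C\tau$ the event of Lemma 5 occurs and
$$|e(f)-E[Z_L](f)|\le C\delta\|f\|^2\qquad\text{for all }f\in\mathcal F_N. \tag{4.6}$$

For part 1, we have $b\ge b_0+e$, and $e\le Cb_0$ by Lemma 4(3). Lemma 3(1), (4.6) and the min–max principle on $\mathcal E_k$ give $[e]_k\ge\frac14\beta_k(h)-C\delta$. Lemma 6(1) concludes.

For part 2, we have $b=b_0+e$. Lemma 3(2) and (4.6) give $[e]_k\le C(\beta_k(h)+\delta)$. Together with (2.3), they also show that Lemma 6(2) applies with $\epsilon=C(\Omega(h)+\delta)$.

For part 3, apply Lemma 3(3) with a small $\theta'$. With (4.6) it gives
$$|[e]_k-\beta_k(h)|\le\theta'\beta_k(h)+C\delta .$$
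Given $x_i$, the sum $\sum_jZ(x_i,x_j)$ has bounded independent terms and mean at most $\theta'nh^m$. By Chernoff's inequality and Assumption 1, we have $\kappa\le2\theta'$ with probability at least $1-1/n$. So Lemma 6(1) applies with $\Lambda=C_L\theta'$. Since $\Omega(h)\to0$, Lemma 6(2) applies with $\epsilon=\theta'$ once $\delta$ is small. Choosing $\theta'$ small in terms of $\theta$ and $L$ completes the proof. ∎

*Proof of Corollary 1.* For fixed $\tau$ we have $\delta\le2h^{2s}/\tau$, and Assumption 1 holds for large $n$. If (c) holds, Theorem 2 gives $\beta_k(h)=O(h^{2s})$, and Theorem 1 gives (a). Clearly (a) implies (b).

Assume (b) and fix a small $\tau$. For large $n$, the bounds in (b) and in Theorem 1(1) hold simultaneously for all $k\le k_0$ with positive probability. Since $\beta_k$ is deterministic, Theorem 2 gives $\omega(h_n)^2=O(h_n^{2s})$. As $\omega$ is monotone and $h_{n+1}/h_n\to1$, (c) follows.

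It remains to show that an $H^2$ isometric embedding of a surface is chord–arc. Use normal coordinates at $x$, and let $A$ be the mean of $\nabla\iota$ over the disc $B_r$. By Poincaré's inequality,
$$r^{-2}\int_{B_r}|\nabla\iota-A|^2\le C\int_{B_r}|\nabla^2\iota|^2\to0\qquad\text{as }r\to0,$$
uniformly in $x$. Since $d\iota$ is a linear isometry almost everywhere, $A^{\top}A$ tends to the identity. Since $\nabla\iota$ is bounded, the mean of $|\nabla\iota-A|^4$ also tends to zero. Morrey's inequality then gives $|\iota(y)-\iota(x)-Ay|=o(r)$ for $|y|=r$. Thus $|\iota(y)-\iota(x)|\ge\frac12d(x,y)$ for all sufficiently close points. Injectivity and compactness handle the remaining pairs. ∎

## 5 Embeddings with a prescribed rate

*Proof of Theorem 3.* Let $\psi(t)=\sum_{j\ge1}\epsilon_j\cos(N_jt)$, where $\epsilon_j,N_j>0$ satisfy
$$\sum_j\epsilon_j\le\frac12,\qquad\sum_{i>j}\epsilon_i+\frac{2\pi}{N_j}\sum_{i<j}\epsilon_iN_i\le\frac{\epsilon_j}4. \tag{5.1}$$
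On an interval of length $2\pi/N_j$, the $j$-th term has standard deviation $\epsilon_j/\sqrt2$. The sum of the other terms has standard deviation at most $\epsilon_j/4$. At least half of any longer interval can be tiled by intervals of this length. Hence
$$\operatorname{Var}_{\mathcal I}\psi\ge\epsilon_j^2/10\qquad\text{for every interval with }|\mathcal I|\ge2\pi/N_j. \tag{5.2}$$

The curve $P(t)=\int_0^te^{i\psi}$ in $\mathbb C=\mathbb R^2$ is injective, of class $C^1$, and has unit speed. Let $\iota_0:\mathcal M\to\mathbb R^{d_0}$ be a smooth isometric embedding, which exists by Nash's theorem [16]. Then
$$\iota=(P\circ\iota_0^1,\dots,P\circ\iota_0^{d_0})$$
is a $C^1$ isometric embedding into $\mathbb R^{2d_0}$.

Given $\xi$ and a small $t$, let $\mathcal I_l$ be the interval between $\iota_0^l(x)$ and $\iota_0^l(\gamma_\xi(t))$. The squared chord of $P$ over $\mathcal I_l$ equals $|\mathcal I_l|^2(1-\operatorname{Var}_{\mathcal I_l}e^{i\psi})$. Therefore
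$$a(\xi,t)=a_0(\xi,t)+\sum_l\frac{|\mathcal I_l|^2}{t^2}\operatorname{Var}_{\mathcal I_l}e^{i\psi}, \tag{5.3}$$
where $a_0\in[0,Ct^2]$ is the defect of $\iota_0$. Since $|\psi|\le\frac12$, the variances of $e^{i\psi}$ and $\psi$ are comparable. All $\mathcal I_l$ have length at most $t$, and at least one has length at least $t/(2\sqrt{d_0})$.

For part 1, take $N_j=A^j$ and $\epsilon_j=A^{-js}$, with $A$ so large that (5.1) holds. Then $\psi\in C^{0,s}$. By (5.2) and (5.3), $a(\xi,t)$ is comparable to $t^{2s}$, uniformly in $\xi$. Thus $\beta_k(h)$ is comparable to $h^{2s}$ for every $k\ge2$. Apply Theorem 1, with $\tau\to0$ so slowly that $\delta=o(h^{2s})$.

For part 2, let
$$\phi(h)=h+\sup\{r_n+1/\log n:\ n\ge2,\ n^{-1/m}\le h\}.$$
This function is nondecreasing and tends to zero with $h$. Put $\epsilon_j=10^{-j}$ and $t_j=8\pi\sqrt{d_0}/N_j$. Let $N_j$ increase so fast that (5.1) holds and $\phi(t_j)\le\epsilon_{j+1}^2/j$.

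If $t_{j+1}\le h\le t_j$ and $\frac12\le r\le1$, then (5.2) and (5.3) give $a(\xi,rh)\ge c\,\epsilon_{j+1}^2\ge c\,j\,\phi(h)$. So $\beta_k(h)/\phi(h)\to\infty$. For an admissible bandwidth and large $n$, both $r_n$ and $h^2+1/(nh^m)$ are at most $\phi(h)$. The claim follows from Theorem 1(1), again with $\tau\to0$ slowly. ∎

## 6 Embeddings that are not chord–arc

### 6.1 Convergence

*Proof of Theorem 4(1).* The lower bound follows from Theorem 1(1). For the upper bound we show that shortcuts are rare, and we construct test functions that vary little along each of them.

At almost every $x$, the map $\iota$ is differentiable and $d\iota_x$ is a linear isometry. Fix such an $x$. Since $\iota^{-1}$ is continuous, all $y$ with $|\iota(y)-\iota(x)|\le h$ satisfy $d(x,y)\le(1+o(1))|\iota(y)-\iota(x)|$ as $h\to0$. Hence $h^{-m}\int Z(x,y)\,d\mu(y)\to0$. This quantity is at most $C\Theta(x)$, so dominated convergence gives
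$$h^{-m}\iint Z\,d\mu\,d\mu\to0. \tag{6.1}$$

Let $\mathcal A$ be the space of functions on $\mathcal M$ that are Lipschitz for the distance $|\iota(x)-\iota(y)|$. We claim that $\mathcal A$ is dense in $H^1(\mathcal M)$. We use chain metrics, as in [17]. Let $d_\rho(x,y)$ be the infimum of $\sum_i|\iota(z_i)-\iota(z_{i+1})|$ over finite chains in $\mathcal M$ from $x$ to $y$ in which every summand is at most $\rho$. Then $d_\rho\le d$, and $d_\rho$ increases as $\rho\downarrow0$.

By the Arzelà–Ascoli theorem, the polygons through almost minimizing chains have a subsequence that converges to a curve in $\iota(\mathcal M)$ of length at most $\lim_\rho d_\rho(x,y)$. Its preimage is a continuous curve from $x$ to $y$ of the same length. Thus $d_\rho\uparrow d$, and the convergence is uniform by Dini's theorem.

For $f$ with Lipschitz constant $\Lambda$ on $\mathcal M$, put
$$f^\rho(x)=\min_y\big(f(y)+\Lambda d_\rho(x,y)\big).$$
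Then $f^\rho\to f$ uniformly and $|f^\rho(x)-f^\rho(y)|\le\Lambda d_\rho(x,y)$. We have $d_\rho(x,y)=|\iota(x)-\iota(y)|$ whenever the latter is at most $\rho$, so $f^\rho\in\mathcal A$. Since $d_\rho\le d$, the functions $f^\rho$ are bounded in $H^1$ and converge weakly to $f$. A closed subspace is weakly closed, which proves the claim.

Given $\theta>0$, choose $g_1,\dots,g_k\in\mathcal A$ with $\|g_j-f_j\|_{H^1}\le\theta$. Wherever $Z(x,y)>0$ we have $|g_j(x)-g_j(y)|\le C_{\iota,\theta}h$. Therefore (6.1) gives $\mathbb E\,b[Z](g_j)\to0$. By Lemma 7, (1.7) and the law of large numbers,
$$b(g)\le D(g)+o_{\mathbb P}(1)\|g\|^2,\qquad\|g\|_n^2=(1+o_{\mathbb P}(1))\|g\|^2,$$
uniformly over $g\in\operatorname{span}\{g_1,\dots,g_k\}$. The min–max principle gives $\lambda_k(\Gamma)\le\lambda_k+C\theta+o_{\mathbb P}(1)$ for every small $\theta$. ∎

### 6.2 Failure of convergence

*Proof of Theorem 4(2).* The graph of $t\mapsto t\sin(|t|^{-1/2})$, $|t|\le1$, has slope at most $2|t|^{-1/2}$. Its part over $[0,r]$ has diameter at most $3r$ and length $\asymp\sqrt r$. Close the graph smoothly to a Jordan curve and rescale it to have length one. Parametrize it by arc length as $P:\mathbb R/\mathbb Z\to\mathbb R^2$, with the singular point at $P(0)$. Let $P_0$ be a unit speed round circle of length one, and put
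$$\iota(x^1,\dots,x^m)=\big(P(x^1),P_0(x^2),\dots,P_0(x^m)\big).$$

This map is injective, and it is smooth outside $\{x^1=0\}$. It preserves the speed of Lipschitz curves almost everywhere. By the Banach indicatrix formula, each factor preserves the length of every continuous curve, so a curve with rectifiable image is rectifiable. Hence $\iota$ is isometric.

The length of the graph over $[t-r,t+r]$ is at most $Cr|t|^{-1/2}$, and the point above $t$ has arc length parameter at most $C|t|^{1/2}$ in absolute value. It follows that $\Theta(x)\le C/|x^1|$ for $|x^1|\le\frac12$. So $\Theta$ is in weak $L^1$.

Choose $w=c\sqrt h$ such that $P([0,3w])$ has diameter at most $h/4$. Divide $(\mathbb R/\mathbb Z)^{m-1}$ into cubes $K$ of side $1/\lceil8\sqrt m/h\rceil$. Write $K\sim K'$ if the two cubes coincide or share a face. Let
$$K_-=[0,w]\times K,\qquad K_+=[2w,3w]\times K,\qquad Y=\bigcup_KK_- .$$
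With probability tending to one, every such box contains $\asymp nwh^{m-1}$ sample points. Let $e(u)$ be the empirical variance of $u$ on $X\cap Y$. We claim that
$$e\le C\,b[Z]\qquad\text{and}\qquad e\le C\,b_0. \tag{6.2}$$

If $K\sim K'$, points of $K_-$ and $K'_+$ are at ambient distance at most $h/2$ and at geodesic distance at least $w>h$. So $Z\ge\eta(1/2)$ on $K_-\times K'_+$. Compare the values of $u$ in $K_-$ and $K_-'$ through a point of $K_+$, and average over that point. This gives
$$b[Z](u)\ge\frac c{n^2h^{m+2}}\sum_{K\sim K'}\ \sum_{x_i\in K_-,\,x_j\in K'_-}\big(u(x_i)-u(x_j)\big)^2 .$$
Let $u_K$ be the mean of $u$ on $X\cap K_-$. The right side is at least
$$\frac{cw^2}h\Big[\frac1{nwh^2}\sum_K\sum_{x_i\in K_-}(u(x_i)-u_K)^2+h^{m-3}\sum_{K\sim K'}(u_K-u_{K'})^2\Big].$$
By the Poincaré inequality on the discrete torus, the bracket is at least $c\,e(u)$. Since $w^2\asymp h$, the first inequality in (6.2) follows.

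For the second, subtract a constant from $u$ so that $Iu$ has mean zero. The cells $Q$ that meet $Y$ lie in $Y'=\{-w\le x^1\le2w\}$. Lemma 4 and the trace and Poincaré inequalities give
$$e(u)\le\frac Cw\Big(\int_{Y'}(Iu)^2\,d\mu+h^2b_0(u)\Big)\le C\,D(Iu)+C\,b_0(u)\le C\,b_0(u).$$

The eigenspace $\mathcal E_4$ is spanned by the functions $\cos2\pi x^l$ and $\sin2\pi x^l$, $l=1,\dots,m$, and $k_-=2$. On this space, $e$ converges in probability to the variance of the trace on $\{x^1=0\}$. That form has eigenvalues $0,0,1,\dots,1$. Hence $[e]_4\to1$.

By (6.2) we have $b\ge b_0+c\,e$ and $c\,e\le Cb_0$. Lemma 6(1), with $\tau\to0$ so slowly that $\delta\to0$, gives $\lambda_4(\Gamma)\ge\lambda_4+c$ with probability tending to one. ∎

## Appendix A. A variance estimate for kernel energies

**Lemma 7.** *Let $K$ be symmetric with $0\le K\le\eta(0)\mathbf 1_{\{d\le Lh\}}$, where $Lh\le c$ and $nh^m\ge1$. For Lipschitz functions $f,g$,*
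$$\mathbb E\,\big|b[K](f,g)-E[K](f,g)\big|^2\le\frac{C_L}n\,\|\nabla f\|_\infty^2\,D(g).$$

*Proof.* We may assume $\|\nabla f\|_\infty=1$. Let
$$H(x,y)=\frac{K(x,y)}{\sigma_\eta h^{m+2}}\big(f(x)-f(y)\big)\big(g(x)-g(y)\big),\qquad H_1(x)=\int H(x,y)\,d\mu(y).$$
Then $b[K](f,g)=n^{-2}\sum_{i\ne j}H(x_i,x_j)$ has mean $(1-\frac1n)E[K](f,g)$. Terms with disjoint indices are independent. Hence the expectation in the statement is at most
$$\frac Cn\int H_1^2\,d\mu+\frac C{n^2}\iint H^2\,d\mu\,d\mu .$$
We have $|H|\le C_Lh^{-m-1}\mathbf 1_{\{d\le Lh\}}|g(x)-g(y)|$. By (1.7), $\iint H^2\le C_Lh^{-m}D(g)$. By the Cauchy–Schwarz inequality, $\int H_1^2\le C_Lh^m\iint H^2\le C_LD(g)$. The claim follows because $nh^m\ge1$. ∎
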